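\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\In}{\mathcal{I}}

\title{The Sharp Threshold for Exponential Convergence\\ in Sparse Regression with Quantized Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $s$-sparse Gaussian linear regression when every covariate entry and every response is quantized to $K$ levels, by arbitrary quantizers that may be redesigned after each sample. With exact covariates and no noise, adaptive 1-bit responses are known to give exponential convergence. We ask whether this survives quantization of the covariates. It does, but only beyond the sample size
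$$n_*=\Big(\frac{\pi/K}{\sin(\pi/K)}\Big)^{2s},$$
which is $(\pi^2/4)^s$ for one bit and $(\pi^2/8)^s$ for two bits. Below $n_*^{1-o(1)}$, the minimax error at noise level $\sigma$ is of order $(\sigma+1/K)\sqrt{s\log(d/s)/n}$, and neither feedback nor exact responses improve it. Above $n_*$, a periodic quantizer makes the noiseless error exponentially small in $n/n_*$, which is optimal. The threshold and the decay exponent are determined up to logarithms and powers of $s$. We also show that $\frac12\log_2s+O(1)$ bits per entry are necessary and sufficient for the unquantized minimax rate at all noise levels. The lower bounds rest on an information inequality for a sum of separately quantized Gaussian variables.
\end{abstract}

\section{Introduction}

Most work on quantized compressed sensing keeps the covariates exact and quantizes only the responses. In that setting the absence of noise is very valuable. A unit-norm $s$-sparse signal in $\R^d$ can be recovered from $n$ noiseless signs with error $\tilde O(s/n)$ \cite{jacques}. If the thresholds are chosen adaptively, the error falls to $\exp(-cn/(s\log(d/s)))$ \cite{baraniuk}.

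Chen, Wang, Ng and Wang \cite{source} introduced a harder problem, \emph{1-bit quantized-covariate compressed sensing} (1-bit QC-CS), in which the covariates are quantized entry by entry as well. From two dithered bits per covariate entry and one per response, they obtained the error $O(\log n\sqrt{s\log d/n})$ \cite[Theorem 7]{source}. This was developed further in \cite{cnw,hill}. The rate is near minimax when the noise is comparable to the signal. It does not improve as the noise level $\sigma$ tends to zero, whereas the unquantized rate is $\sigma\sqrt{s\log(d/s)/n}$ \cite{rwy}.

Is this error floor caused by the particular quantizer, or by quantizing the covariates at all? In particular, can feedback restore exponential convergence? To our knowledge the question has not been considered, and the lower bounds in \cite{source,hill} each concern one fixed protocol. We answer it over all entrywise quantizers with feedback. Put
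\begin{equation}\label{rho}
\rho_K=\Big(\frac{\sin(\pi/K)}{\pi/K}\Big)^2,\qquad n_*=\rho_K^{-s}.
\end{equation}
Our results are as follows.

\begin{itemize}
\item In Section \ref{sec:upper} we give three explicit schemes, all with 1-bit responses. The first uses no feedback and has error
$$\|\widehat\Theta-\Theta^*\|_2\lesssim\Big(\sigma+\frac1K\Big)\sqrt{\frac{s\log(d/s)}{n}}.$$
The second uses feedback. For $\sigma=0$ and $n\gtrsim s^2n_*\log(nd)$ it achieves
$$\|\widehat\Theta-\Theta^*\|_2\le\exp\Big(-\frac{cn}{s^2n_*\log(nd)}\Big),$$
even with one bit per entry. The third attains the unquantized rate with $K\asymp\sqrt s$.

\item In Section \ref{sec:lower} we prove lower bounds for all adaptive schemes, valid even if the responses are exact. For $K\le c\sqrt{s/\log s}$, the first rate above is optimal until $n\approx n_*^{1-o(1)}$. The noiseless error stays above $c/(K\sqrt n)$ until $n=cs^{-12}n_*$, and it is never smaller than $c\exp(-Cs^{12}n/n_*)/(K\sqrt n)$.

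\item In Section \ref{sec:thr} we combine these bounds. They locate the threshold at $n_*$, give the asymptotic cost of quantization at every noise level, and show that $\frac12\log_2s+O(1)$ bits is the precision at which this cost becomes a constant.
\end{itemize}

Section \ref{sec:tech} explains the proof method and Section \ref{sec:concl} concludes. Full proofs are in Appendices \ref{appA}--\ref{appC}. Related work and the origins of the ideas we use are discussed in Appendix \ref{appD}.

\subsection{Notations and Preliminaries}

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $[N]=\{1,\dots,N\}$ and $\ii=\sqrt{-1}$, and $Z$ is a standard normal variable. The density of $\mathcal N(0,u)$ is $\varphi_u$, and $\varphi=\varphi_1$. The Fourier transform is $\F f(\omega)=\int e^{\ii\omega y}f(y)\,dy$. The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{t:\E e^{X^2/t^2}\le2\}$. For $K\ge2$ one has $e^{-4/K^2}\le\rho_K\le e^{-3/K^2}$.

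We use the following standard facts.

\begin{pro}[see \cite{cover}]\label{p:info}
{\rm(a) (Fano)} If $v$ is uniform on $N$ points, every guess of $v$ from an observation $O$ is wrong with probability at least $1-(I(v;O)+\log2)/\log N$.

{\rm(b) (de Bruijn)} If the density $p$ has finite variance, then $\frac{d}{du}h(p*\varphi_u)=\frac12J(p*\varphi_u)$ for $u>0$. Here $h$ is differential entropy and $J(f)=\int (f')^2/f$.
\end{pro}

\begin{pro}[{\cite[Lemma 4.14]{rigollet}}]\label{p:vg}
For $1\le r\le D/8$ there are $N$ vectors in $\{0,1\}^D$, each with $r$ ones, with pairwise Hamming distance at least $r/2$ and $\log N\ge\frac r8\log(1+\frac D{2r})$.
\end{pro}

\subsection{Entrywise Quantization Schemes}

Throughout, $s\ge2$, $d\ge5s$, $K\geq 2$, and $\sigma\in[0,1]$ is known. The data are
\begin{equation}\label{model}
Y_k=X_k^T\Theta^*+\epsilon_k,\qquad X_k\sim\mathcal N(0,I_d),\quad\epsilon_k\sim\mathcal N(0,\sigma^2),\quad k\in[n],
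\end{equation}
with all $X_k,\epsilon_k$ independent and $\Theta^*\in\mathscr K_s=\{\Theta:\|\Theta\|_0\le s,\ \|\Theta\|_2\le1\}$.

\begin{definition}
A \emph{$K$-level scheme} has a random seed $U$ independent of the data. From sample $k$ it records $Q_{k,0}(Y_k)$ and $Q_{k,i}(X_{k,i})$, $i\in[d]$. The measurable maps $Q_{k,i}:\R\to[K]$ are determined by $U$ and the records of the first $k-1$ samples. The scheme is \emph{non-adaptive} if they depend on $U$ only. An estimator is a function of $U$ and all records.
\end{definition}

The cells of a quantizer need not be intervals. Dithers are part of $U$, so the scheme of \cite{source} is a non-adaptive scheme with $K=4$. The \emph{minimax error} $\Rk=\Rk(n,d,s,\sigma,K)$ is the infimum of all $x$ for which some $K$-level scheme and some estimator satisfy
$$\mathbb P(\|\widehat\Theta-\Theta^*\|_2\le x)\ge3/4\qquad\text{for every }\Theta^*\in\mathscr K_s.$$

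\subsection{Intuition and Heuristic}

A $K$-level quantizer leaves an uncertainty of order at least $1/K$ in each entry. These uncertainties add up in $X_k^T\Theta^*$ and act like extra noise of size $1/K$. This suggests a floor.

However, a decoder with a good estimate $\Theta_0$ does not need $X_k^T\Theta^*$. It needs the residual $Y_k-X_k^T\Theta_0$, which is small and hence determined by its value modulo a short period. Moreover,
\begin{equation}\label{factor}
e^{\ii\omega(Y_k-X_k^T\Theta_0)}=e^{\ii\omega Y_k}\prod_{i:\,\theta_{0,i}\ne0}e^{-\ii\omega\theta_{0,i}X_{k,i}},
\end{equation}
and each factor can be quantized at a cost that does not depend on $\omega$.

\begin{lem}[Phase quantizer]\label{l:phase}
Let $|z|=1$, $L\geq2$, and let $\Lambda$ be uniform on $[0,2\pi)$. Let $w$ be the $L$-th root of unity nearest to $ze^{\ii\Lambda}$. Then $\dot z=\rho_L^{-1/2}we^{-\ii\Lambda}$ satisfies $\E\dot z=z$ and $|\dot z|^2=\rho_L^{-1}$.
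\end{lem}

Multiplying $s$ such estimates inflates the variance by $\rho_K^{-s}=n_*$. So about $n_*$ samples should halve the error, however small it already is. The main work of this paper is to prove that no other choice of cells escapes the floor sooner.

\section{Upper Bounds}\label{sec:upper}

\subsection{Three Designs}

Our schemes run in stages. A stage receives $\Theta_0=[\theta_{0,i}]\in\mathscr K_s$, a radius $R>0$ and $N$ fresh samples. We drop the sample index. Each design specifies an odd function $q$ and a variance factor $\Gamma$. Put
$$\nu=\big(\E(Z-q(Z))^2\big)^{1/2},\qquad\omega=\frac1{10(R+\sigma+\nu)},\qquad\xi=Y-\sum_i\theta_{0,i}q(X_i).$$
The stage estimates
$$\mu_0=\E\cos(\omega\xi),\qquad\mu_i=\E[\sign(X_i)\sin(\omega\xi)],\quad i\in[d].$$
The response is always recorded as $\sign(\cos(\omega Y+\Lambda))$. This is the 2-level phase quantization of $e^{\ii\omega Y}$, and we call its decoded value $\dot z_0$. All dithers are independent. Let $T$ be the support of $\Theta_0$ and let $L=\lfloor K/2\rfloor$.

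\begin{enumerate}
\item[\bf A.] \textbf{Fixed grid.} Each entry $x$ is recorded as $\sign(x)$ and $l=\lfloor L|x|/(1+|x|)\rfloor$. Let $q(x)=\sign(x)\,l/(L-l)$. Then $|x-q(x)|\le(1+|x|)^2/L$, so $\nu\lesssim1/K$. Put $P=\dot z_0\exp(-\ii\omega\sum_i\theta_{0,i}q(X_i))$. Let $\widehat\mu_0$ and $\widehat\mu_i$ be the sample means of $\mathrm{Re}\,P$ and $\sign(X_i)\,\mathrm{Im}\,P$. Here $\Gamma=1$.

\item[\bf B.] \textbf{Phase only.} Let $q(x)=x$, so $\nu=0$. Entries outside $T$ are recorded by their signs. Split the samples into groups of size $\lfloor N/(s+1)\rfloor$ indexed by $\{0\}\cup T$. In group $0$, each $i\in T$ is recorded by the $K$-level phase quantization of $z_i=e^{-\ii\omega\theta_{0,i}X_i}$. In group $l\in T$ we do the same, except that $z_l$ is first multiplied by $\sign(X_l)$. Put $P=\dot z_0\prod_{i\in T}\dot z_i$. Group $0$ gives $\widehat\mu_0$ and $\widehat\mu_i$, $i\notin T$, as in A. For $l\in T$, $\widehat\mu_l$ is the mean of $\mathrm{Im}\,P$ over group $l$. Here $\Gamma=sn_*$.

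\item[\bf C.] \textbf{Phase and sign} ($K\ge4$). Let $q(x)=x$. Every entry is recorded by its sign, and each $i\in T$ also by the $L$-level phase quantization of $z_i$. Define $P$ as in B and all $\widehat\mu_i$ as in A. Here $\Gamma=\rho_L^{-s}$.
\end{enumerate}

\subsection{The Estimator and Its Error}

For $|x|\le1/10$ define
$$\zeta_i(x)=xZ+\omega\theta_{0,i}(Z-q(Z)),\qquad F_i(x)=\frac{\E[\sign(Z)\sin\zeta_i(x)]}{\E\cos\zeta_i(x)}.$$
Clip $\widehat\mu_0$ to $[1/2,1]$, and let $\widehat x_i$ minimize $|F_i(x)-\widehat\mu_i/\widehat\mu_0|$ over $|x|\le 1/10$. Keep the $s$ largest entries in magnitude of $\Theta_0+\omega^{-1}[\widehat x_i]$ and project onto the unit ball. The result $\Theta_1\in\mathscr K_s$ is the output of the stage.

\begin{lem}\label{l:stage}
If $\|\Theta_0-\Theta^*\|_2\le R$ and $N\ge s+1$, then with probability at least $1-\delta$,
$$\|\Theta_1-\Theta^*\|_2\lesssim(R+\sigma+\nu)\sqrt{\frac{\Gamma s\log(d/(s\delta))}{N}}.$$
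\end{lem}

\begin{theorem}\label{t:upper}
Let $\delta\in(0,1/2]$. For each design there is a $K$-level scheme such that, for every $\Theta^*\in\mathscr K_s$, with probability at least $1-\delta$,
\begin{equation}\label{upper}
\|\widehat\Theta-\Theta^*\|_2\lesssim\Big[\sigma+\nu+\exp\Big(-\frac{cn}{\Gamma s\log(nd/\delta)}\Big)\Big]\sqrt{\frac{\Gamma s\log(d/(s\delta))}{n}}.
\end{equation}
The scheme for design A is non-adaptive.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

\subsection{An Information Inequality}

Let $Z_1,\dots,Z_m,G,G'$ be independent standard normal variables. Let $b_i=Q_i(Z_i)$ for arbitrary measurable $Q_i:\R\to[K]$, and write $b=(b_1,\dots,b_m)$. Define
$$S=\frac1{\sqrt m}\sum_{i=1}^mZ_i,\qquad\In(\sigma,t)=I\big(G;\ S+\sigma G'+tG\ \big|\ b\big).$$
This measures how well a weak signal $tG$ can be seen behind $S$ when the summands of $S$ are known only through their quantized values. Revealing $S$ gives $\In(\sigma,t)\le t^2/(2\sigma^2)$.

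\begin{theorem}\label{t:info}
Let $\sigma\ge0$ and $t>0$.

{\rm(a)} If $m\ge2$ and $K^2\log m\le cm$, then
$$\In(\sigma,t)\lesssim K^2t^2+m^{12}\rho_K^m\min\{1,t^2/\sigma^2\}.$$

{\rm(b)} If $\sigma^2m\ge1$, then $\In(\sigma,t)\lesssim(K^2+me^{-c\sigma^2m})\,t^2$.
\end{theorem}

The term $K^2t^2$ is what independent Gaussian noise of size $1/K$ would allow. The second term in (a) bounds all further gains from fine structure in the cells, at all scales together.

\subsection{Minimax Lower Bounds}

\begin{theorem}\label{t:lower}
Let $1\le r\le s/2$ be an integer. In {\rm(a)}, {\rm(b)} and \eqref{lowexp}, assume $K^2\log s\le cs$. Then
\begin{equation}\label{lower}
\Rk\gtrsim\min\Big\{1,\ (\sigma+\tau)\sqrt{\frac{r\log(d/r)}n}\Big\}
\end{equation}
holds in each of the following cases:

{\rm(a)} $\tau=1/K$ and $n\le cs^{-12}\rho_K^{-(s-r)}$;

{\rm(b)} $\tau=\min\{1/K,\ \sigma s^{-6}\rho_K^{-(s-r)/2}\}$ and $n$ is arbitrary;

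{\rm(c)} $\tau=1/K$, $\sigma^2\ge Cs^{-1}\log(e+s/K^2)$, and $n,K$ are arbitrary.

\noindent Moreover, for all $n$ and $\sigma$,
\begin{equation}\label{lowexp}
\Rk\gtrsim\frac1{K\sqrt n}\exp\big(-Cs^{12}n/n_*\big).
\end{equation}
All these bounds remain true if the responses are recorded exactly.
\end{theorem}

Take $K=4$ and $r=\lfloor s/2\rfloor$ in (a). It follows that the rate of \cite[Theorem 7]{source} is optimal up to logarithms even for noiseless data, as long as $n$ is subexponential in $s$. Comparison with unquantized regression cannot show this, since there the noiseless error is zero.

\section{The Threshold and the Bit Depth}\label{sec:thr}

\begin{cor}[Threshold]\label{c:thr}
Assume $K^2\log s\le cs$.

{\rm(a)} Let $1/s\le\varepsilon\le1/2$ and $Cs\log(nd)\log K\le n\le cs^{-12}n_*^{1-\varepsilon}$. Then
$$\sqrt\varepsilon\,\Big(\sigma+\frac1K\Big)\sqrt{\frac{s\log(d/s)}n}\ \lesssim\ \Rk\ \lesssim\ \Big(\sigma+\frac1K\Big)\sqrt{\frac{s\log(d/s)}n}.$$

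{\rm(b)} Let $\sigma=0$. If $\log d\le n\le cs^{-12}n_*$, then $\Rk\gtrsim K^{-1}\sqrt{(\log d)/n}$. If $n\ge Cs^2n_*\log(nd)$, then
$$\frac1{K\sqrt n}\exp\Big(-\frac{Cs^{12}n}{n_*}\Big)\ \lesssim\ \Rk\ \le\ \exp\Big(-\frac{cn}{s^2n_*\log(nd)}\Big).$$

{\rm(c)} Let $\sigma>0$ and $V=\min\{1+(K\sigma)^{-2},\,n_*\}$. For all sufficiently large $n$,
$$s^{-13}V\ \lesssim\ \frac{n\Rk^2}{\sigma^2s\log(d/s)}\ \lesssim\ sV.$$
\end{cor}

Part (c) gives $n_*$ a second meaning. The factor by which quantization inflates the squared error grows with the signal-to-noise ratio, and then saturates at $n_*$ up to powers of $s$. We next determine when this factor is bounded.

\begin{cor}[Bit depth]\label{c:bits}
If $K\ge2\lceil\sqrt s\rceil$, then for every $\sigma\in[0,1]$ and $n\ge Cs\log(nd)$,
$$\Rk\lesssim\sigma\sqrt{\frac{s\log(d/s)}n}+\exp\Big(-\frac{cn}{s\log(nd)}\Big).$$
Conversely, suppose that for every $\sigma\in(0,1]$ one has $\Rk\le A\sigma\sqrt{s\log(d/s)/n}$ for all large $n$. Then $K\ge c_A\sqrt s$, where $c_A>0$ depends only on $A$.
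\end{cor}

The scheme behind the first statement spends more than one bit on at most $s$ entries. It therefore records $d+O(s\log s)$ bits per sample, whatever the noise level.

\section{An Overview of the Techniques}\label{sec:tech}

For Theorem \ref{t:lower} we give $m=s-r$ coefficients a common known value and hide a weak $r$-sparse signal among the others. The known coordinates produce the sum $S$, and each sample carries at most $\In(2\sigma,t)$ nats about the weak signal. This holds for all quantizers, so feedback causes no further difficulty.

The difficulty is in Theorem \ref{t:info}. Given $b$, the characteristic function of $S$ is a product, and its mean square at any one high frequency is at most about $\rho_K^m$. But information involves division by the conditional density, which can be rough and can vanish. Avoiding the division by an $L^1$ estimate gives only $\rho_K^{m/2}$, and hence only the square root of the true threshold.

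We therefore treat low and high frequencies differently. Fix an even Schwartz function $\chi$ with $0\le\F\chi\le1$, $\F\chi=1$ on $[-1,1]$, and $\F\chi=0$ outside $[-2,2]$. Let $\chi_j(y)=2^j\chi(2^jy)$, $\psi_0=\chi_0$, and $\psi_j=\chi_j-\chi_{j-1}$ for $j\ge1$. With $k_j(y)=2^j(1+2^j|y|)^{-4}$, define for a density $p$
$$\ell_j(p)=\|p*\psi_j\|_1,\qquad e_j(p)=\int\frac{(p*\psi_j)^2}{p*k_j}.$$

\begin{lem}\label{l:entropy}
Let $S_0$ have a density $p$ with finite variance and be independent of $G,G'$. For every $j_0\in\{0,1,\dots,\infty\}$,
$$I(G;S_0+\sigma G'+tG)\lesssim t^2\sum_{j\le j_0}4^j\ell_j(p)+\min\Big\{1,\frac{t^2}{\sigma^2}\Big\}\sum_{j>j_0}e_j(p).$$
\end{lem}

The quantity $e_j$ is quadratic in the oscillation, and its denominator is a local average of $p$ and not $p$ itself. Both $\ell_j$ and $e_j$ are convex and translation invariant. So we may bound each of them after revealing extra information, and \emph{the information revealed may depend on $j$}. At high frequency we reveal a blurred copy of each $Z_i$, fine enough to localize $S$ and coarse enough to hide the phase. Writing $p_b$ for the density of $S$ given $b$, we obtain the following estimates.

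\begin{lem}\label{l:low}
Let $j\ge1$. If $2^j\le\sqrt m/4$, then $\E\ell_j(p_b)\lesssim e^{-c4^j/K^2}$. Otherwise $\E\ell_j(p_b)\lesssim2^{2j/5}e^{-cm/K^2}$.
\end{lem}

\begin{lem}\label{l:high}
For $m\ge6$, $\ \sum_{j:\,2^j\ge8m}\E e_j(p_b)\lesssim K^{3/2}m^{11}\rho_K^m$.
\end{lem}

\section{Concluding Remarks}\label{sec:concl}

With a fixed number of bits per entry, the error floor of QC-CS is unavoidable at every sample size subexponential in the sparsity. It disappears near $n_*=\rho_K^{-s}$. Raising the precision to $\frac12\log_2s+O(1)$ bits removes it at ordinary sample sizes.

Some limitations remain. The powers of $s$ in Corollary \ref{c:thr} do not match, and we have not optimized them. Our estimators use the isotropic Gaussian design and dithers known to the decoder, neither of which is required in \cite{source}. The lower bounds apply to any model class containing \eqref{model}, but only to scalar quantizers fixed before the current sample is seen. Joint coding of several samples and $\Sigma\Delta$ schemes are not covered.

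\appendix

\section{Proofs: Upper Bounds}\label{appA}

\noindent\textbf{Proof of Lemma \ref{l:phase}.} We have $we^{-\ii\Lambda}=ze^{\ii\alpha}$ with $\alpha$ uniform on $[-\pi/L,\pi/L]$, and $\E e^{\ii\alpha}=\rho_L^{1/2}$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{l:stage}.} Let $x_i=\omega(\theta_i^*-\theta_{0,i})$, so that $|x_i|\le1/10$.

\textbf{I.} We can write
$$\omega\xi=\omega\epsilon+\sum_i\big[x_iX_i+\omega\theta_{0,i}(X_i-q(X_i))\big].$$
The terms are independent, and the $i$-th is an odd function of $X_i$. Factoring $\E e^{\ii\omega\xi}$ and $\E[\sign(X_i)e^{\ii\omega\xi}]$ gives $\mu_i=\mu_0F_i(x_i)$. Since $\E\xi^2\le(R+\sigma+\nu)^2$, we also have $\mu_0\ge1-\omega^2\E\xi^2/2\ge1/2$.

For $|x|\le1/10$, the variable $\zeta=\zeta_i(x)$ has $L^2$ norm at most $1/5$. Using $|\sin\zeta|\le|\zeta|$ and $1-\cos\zeta\le\min\{|\zeta|,\zeta^2/2\}$, we get
$$F_i'(x)=\frac{\E[|Z|\cos\zeta]\,\E\cos\zeta+\E[\sign(Z)\sin\zeta]\,\E[Z\sin\zeta]}{(\E\cos\zeta)^2}\ge\Big(\sqrt{\tfrac2\pi}-\tfrac15\Big)\tfrac{49}{50}-\tfrac1{25}>\frac12.$$
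Therefore $|\widehat x_i-x_i|\le2|\widehat\mu_i/\widehat\mu_0-\mu_i/\mu_0|\le4|\widehat\mu_i-\mu_i|+8|\widehat\mu_0-\mu_0|$.

\textbf{II.} By Lemma \ref{l:phase} and independence of the dithers, $\E[P\mid X,Y]=e^{\ii\omega\xi}$. The exception is group $l\in T$ of design B, where it equals $\sign(X_l)e^{\ii\omega\xi}$. So all the sample means are unbiased. In designs A, B, C, the value of $|P|^2$ is at most $\pi^2/4$ times $1$, $n_*$, $\rho_L^{-s}$ respectively. In B each group has at least $N/(4s)$ samples. Hoeffding's inequality gives $\|\widehat\mu_i-\mu_i\|_{\psi_2}\lesssim\sqrt{\Gamma/N}$ for $0\le i\le d$, and clipping $\widehat\mu_0$ only reduces its error. Hence $u_i=(\widehat x_i-x_i)/\omega$ satisfies
$$\|u_i\|_{\psi_2}\le M:=C(R+\sigma+\nu)\sqrt{\Gamma/N}.$$

\textbf{III.} For every set $I$ of size $2s$, Jensen's inequality gives
$$\exp\Big(\frac{\|u_I\|_2^2}{2sM^2}\Big)\le\frac1{2s}\sum_{i=1}^de^{u_i^2/M^2}.$$
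The right side has mean at most $d/s$. So with probability at least $1-\delta$, all such $I$ satisfy $\|u_I\|_2^2\le2sM^2\log(d/(s\delta))$.

The vector being thresholded is $\Theta^*+u$. Let $\Theta'$ be the thresholded vector, and let $I$ contain the supports of $\Theta'$ and $\Theta^*$. Then $\Theta'$ is a best $s$-sparse approximation of $\Theta^*+u_I$, so $\|\Theta'-\Theta^*\|_2\le2\|u_I\|_2$. Projection onto the unit ball does not increase the error. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t:upper}.} If $n<2(s+1)$, output $0$. Otherwise let $N=\lceil C\Gamma s\log(nd/\delta)\rceil$. Starting from $\Theta_0=0$, run $H=\lfloor n/(2N)\rfloor$ stages of $N$ samples, with radii $R_0=1$ and $R_{l+1}=(R_l+\sigma+\nu)/2$.

Apply Lemma \ref{l:stage} conditionally on the past, with failure probability $\delta/(2n)$. For $C$ large, with probability at least $1-\delta/2$ the error after $l$ stages is at most $R_l\le2^{-l}+\sigma+\nu$ for all $l\le H$. One more stage, with radius $R_H$, failure probability $\delta/2$ and the remaining $n/2$ or more samples, gives \eqref{upper}. In design A the quantizers depend only on the dithers and the deterministic radii. \hfill$\square$

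\section{Proofs: The Information Inequality}\label{appB}

\subsection{The Multiscale Bound}

A nonnegative function with bounded second derivative satisfies $(f')^2\le2f\|f''\|_\infty$ \cite{glaeser}. We need a version that allows rough terms.

\begin{lem}\label{l:sqrt}
Let $f=g+\sum_jh_j$ be positive, bounded and smooth, with smooth terms and a series that can be differentiated termwise. Fix $y$. Suppose that for all $w\in\R$, all $j$ and $l=0,1,2$,
\begin{align*}
|g(y+w)-g(y)-wg'(y)|&\le Aw^2,\\
|h_j^{(l)}(y+w)|&\le\beta_j2^{j(l-1)}(1+2^j|w|)\sqrt{(f*k_j)(y+w)}.
\end{align*}
Then $f'(y)^2/f(y)\lesssim A+B^2$, where $B=\sum_j\beta_j$.
\end{lem}

\noindent\textbf{Proof.} Take $y=0$ and $B<\infty$. Let $a=\sqrt{f(0)}$ and $M=\sup_{w\ne0}|\sqrt{f(w)}-a|/|w|$. The hypotheses on $f$ make $M$ finite. Since $k_0$ has a finite second moment,
$$\sqrt{(f*k_j)(w)}\lesssim a+M|w|+M2^{-j}.$$
We claim that
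$$|h_j(w)-h_j(0)-wh_j'(0)|\lesssim\beta_j(a|w|+Mw^2).$$
If $2^j|w|\ge1$, each of the three terms on the left obeys this bound. If $2^j|w|<1$, Taylor's formula bounds the left side by $Cw^2\beta_j2^j(a+M2^{-j})$, which also suffices.

Summing over $j$ and writing $A_1=A+CBM$, we obtain
$$|f(w)-a^2-wf'(0)|\le A_1w^2+CBa|w|.$$
Use $f(w)\ge0$ for $w$ of sign opposite to $f'(0)$, and optimize over $|w|$. This gives $|f'(0)|\le2a\sqrt{A_1}+CBa$. With $D=\sqrt{A_1}+CB$, it follows that $|f(w)-a^2|\le2aD|w|+D^2w^2$. Treating $D|w|\le a$ and $D|w|>a$ separately,
$$|\sqrt{f(w)}-a|\le\min\big\{|f(w)-a^2|/a,\ |f(w)-a^2|^{1/2}\big\}\le3D|w|.$$
Thus $M\lesssim\sqrt A+\sqrt{BM}+B$. As $M$ is finite, $M\lesssim\sqrt A+B$. Finally, $f'(0)^2/f(0)\le4M^2$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{l:entropy}.} Assume the right side is finite. Fix $u>0$ and put
$$f=p*\varphi_u,\qquad h_j=f*\psi_j,\qquad g=\sum_{j\le j_0}h_j.$$
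Since $\F f$ has Gaussian decay, $f=g+\sum_{j>j_0}h_j$ uniformly, together with all derivatives. Let $\bar k_j(y)=2^j(1+2^j|y|)^{-2}$. We check the hypotheses of Lemma \ref{l:sqrt}.

\smallskip
\noindent\underline{\it Low frequencies.} We have $|\chi(y+w)-\chi(y)-w\chi'(y)|\lesssim w^2(1+|y|)^{-2}$. This follows from Taylor's formula if $|w|\le(1+|y|)/2$, and term by term otherwise. Because $h_j=h_j*\chi_{j+1}$, the first hypothesis holds with
$$A(y)=C\sum_{j\le j_0}4^j(|h_j|*\bar k_j)(y),\qquad\int A\lesssim\sum_{j\le j_0}4^j\ell_j(p).$$

\noindent\underline{\it High frequencies.} For $j\ge1$, write $h_j=(p*\psi_j)*\varphi_{u/2}*T_j$ with $T_j=(\chi_{j+1}-\chi_{j-2})*\varphi_{u/2}$. The function $\F T_j(2^j\omega)$ is $e^{-u4^j\omega^2/4}$ times a fixed smooth function supported in $1/4\le|\omega|\le4$. Four integrations by parts give
$$|T_j^{(l)}|\lesssim2^{jl}D_jk_j\quad(l=0,1,2),\qquad D_j=(1+u4^j)^{-1}.$$
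Let $a_j=(p*\psi_j)^2/(p*k_j)$ and $\bar a_j=a_j*\varphi_u*\bar k_j$. We have $\varphi_{u/2}\le\sqrt2\varphi_u$, $k_j\le\bar k_j$ and $k_j*k_j\lesssim k_j$. The Cauchy--Schwarz inequality then yields
$$|h_j^{(l)}|\lesssim2^{jl}D_j\,\big(|p*\psi_j|*\varphi_u*k_j\big)\lesssim2^{jl}D_j\sqrt{\bar a_j}\,\sqrt{f*k_j}.$$
Also $\bar a_j(y+w)\le(1+2^j|w|)^2\bar a_j(y)$, because $\bar k_j$ has this property. So the second hypothesis holds with $\beta_j(y)=C2^jD_j\sqrt{\bar a_j(y)}$.

\smallskip
\noindent\underline{\it Integration.} We have $\int\bar a_j=2e_j(p)$ and $\sum_j2^jD_j\lesssim u^{-1/2}$. Integrate the conclusion of Lemma \ref{l:sqrt} over $y$, and apply Cauchy--Schwarz to the sum defining $B$. This gives
$$J(p*\varphi_u)\lesssim\sum_{j\le j_0}4^j\ell_j(p)+\sum_{j>j_0}\frac{2^j}{\sqrt u\,(1+u4^j)}\,e_j(p).$$
The coefficient of $e_j(p)$ is at most $1/(2u)$, and its integral over $u>0$ is $\pi$. For $\sigma>0$, Proposition \ref{p:info}(b) gives
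$$I(G;S_0+\sigma G'+tG)=\frac12\int_{\sigma^2}^{\sigma^2+t^2}J(p*\varphi_u)\,du,$$
and the lemma follows. For $\sigma=0$, let $\sigma\downarrow0$ and use the lower semicontinuity of mutual information under weak convergence. \hfill$\square$

\subsection{Estimates at Each Scale}

We use two elementary facts.

\smallskip
\noindent\underline{\it Fact 1.} Condition on $b$ and on any further information. Let $\tilde p$ be the conditional density of $2^j(S-s_0)$, where $s_0$ is a function of the conditioning variables. Let $\psi=\chi_0-\chi_{-1}$, whose Fourier transform is supported in $\Omega=\{1/2\le|\omega|\le2\}$. Then for $j\ge1$,
$$\E\ell_j(p_b)\le\E\|\tilde p*\psi\|_1,\qquad\E e_j(p_b)\le\E\int\frac{(\tilde p*\psi)^2}{\tilde p*k_0}.$$
This is Jensen's inequality for the convex functions $|x|$ and $x^2/y$, followed by a change of variables.

\smallskip
\noindent\underline{\it Fact 2.} If a possibly random function $F$ satisfies $\E\int y^2|F(y)|\,dy\lesssim1$, then $\E\|F\|_1\lesssim(\E\|F\|_2^2)^{2/5}$. To see this, optimize $\E\|F\|_1\le(2x\,\E\|F\|_2^2)^{1/2}+Cx^{-2}$ over $x>0$.

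\medskip
\noindent\textbf{Proof of Lemma \ref{l:low}.}

\noindent\underline{\it Case 1: $\lambda:=2^j/\sqrt m\le1/4$.} Condition on $b$ and on all $Z_i\mathbf 1(|Z_i|>1)$. The $Z_i$ remain independent, and each is either constant or supported in $[-1,1]$. Their conditional variances $v_i\le1$ are independent random variables.

On $\{|Z_i|\le1\}$ the conditional mean of $Z_i$ takes at most $K$ values. With probability bounded below, $Z_i$ lies in $[-1,1]$ at distance at least $c/K$ from all of them. Hence $\E v_i\gtrsim K^{-2}$.

Let $\Phi_i$ be the conditional characteristic function of $\lambda Z_i$ after centering. Apply $\cos x\le1-x^2/4$ for $|x|\le1$ to the difference of two conditionally independent copies. On $\Omega$ this gives $|\Phi_i|\le e^{-\lambda^2v_i/16}$. Centering gives $|\Phi_i'|\le2\lambda^2v_i$ there. Let $s_0$ be the conditional mean of $S$, so that $\F\tilde p=\prod_i\Phi_i$, and put $v=\lambda^2\sum_iv_i$. Since $\|F\|_1\lesssim\|\F F\|_2+\|(\F F)'\|_2$,
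$$\|\tilde p*\psi\|_1\lesssim(1+v)e^{-v/16}\lesssim e^{-v/32}.$$
Finally, $\E e^{-v/32}\le\prod_i(1-\lambda^2\E v_i/64)\le e^{-c4^j/K^2}$. Now apply Fact 1.

\smallskip
\noindent\underline{\it Case 2: $2^j>\sqrt m/4$.} For $|\lambda|\ge1/8$, the density of $\lambda Z_i$ modulo $2\pi$ is bounded by an absolute constant. So with probability at least $1/2$, $e^{\ii\lambda Z_i}$ is at distance at least $c/K$ from any $K$ given points. Therefore
$$1-\E\big|\E[e^{\ii\lambda Z_i}\mid b_i]\big|^2=\E\big|e^{\ii\lambda Z_i}-\E[e^{\ii\lambda Z_i}\mid b_i]\big|^2\gtrsim K^{-2}.$$
By independence, $\E|\F p_b|^2\le e^{-cm/K^2}$ on the support of $\F\psi_j$. Plancherel's theorem gives $\E\|p_b*\psi_j\|_2^2\lesssim2^je^{-cm/K^2}$. Since $\E S^2=1$, Fact 2 completes the proof. \hfill$\square$

\medskip
The constant $\rho_K$ enters the lower bound through the following classical fact on quantizing the circle. We include the short argument.

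\begin{lem}\label{l:circle}
If $\alpha$ is uniform on $[0,2\pi)$ and $z_1,\dots,z_K\in\mathbb C$, then $\E\min_l|e^{\ii\alpha}-z_l|^2\ge1-\rho_K$.
\end{lem}

\noindent\textbf{Proof.} Let the nearest-point cells have probabilities $w_l$, and replace each $z_l$ by the centroid of its cell. Among sets $A$ of probability $w$, the quantity $|\E e^{\ii\alpha}\mathbf 1_A|$ is largest for an arc, where it equals $\sin(\pi w)/\pi$. So the error is at least $1-\sum_lf(w_l)$, where
$$f(w)=\frac{\sin^2(\pi w)}{\pi^2w}=\frac1\pi\int_0^1\sin(2\pi wx)\,dx.$$
The integral shows that $f$ is concave on $[0,1/2]$. Since $\sin^2(\pi w)\le4w(1-w)$, we have $f(w)\le4(1-w)/\pi^2$, which is the tangent of $f$ at $1/2$. Thus $f$ has a concave majorant on $[0,1]$ that equals $f$ on $[0,1/2]$. Jensen's inequality gives $\sum_lf(w_l)\le Kf(1/K)=\rho_K$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{l:high}.} Let $W_1,\dots,W_m$ be independent of each other and of the $Z_i$, with density $\kappa(x)\propto(\sin(x/10)/x)^{10}$. Then $\E W_i^8<\infty$, and $\F\kappa$ vanishes outside $[-1,1]$. For $2^j\ge8m$ put
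$$\eta=4\sqrt m\,2^{-j}\le1,\qquad V_i=Z_i+\eta W_i.$$
For $\omega\in\Omega$ let $\lambda=2^j\omega/\sqrt m$. Then $|\lambda|\ge4\sqrt m$ and $1/\eta\le|\lambda|/2$. Define
$$\varrho_{i,j}(\omega)=\E\big|\E[e^{\ii\lambda Z_i}\mid b_i,V_i]\big|^2.$$

\textbf{I. Reduction to single coordinates.} Apply Fact 1, conditioning on $(b,V)$, with $s_0=m^{-1/2}\sum_iV_i$. Then $\tilde p$ is the conditional density of $-4\sum_iW_i$, and the $W_i$ are conditionally independent. Let
$$M_i=\E[(1+|W_i|)^8\mid b_i,V_i]^{1/8},\qquad M=\max_iM_i.$$
From $k_0(y-x)\ge k_0(y)(1+|x|)^{-4}$ and Jensen's inequality, $\tilde p*k_0\ge(5mM)^{-4}k_0$. By Plancherel's theorem,
$$\int\frac{(\tilde p*\psi)^2}{\tilde p*k_0}\lesssim(mM)^4\sum_{l=0}^2\int_\Omega|(\F\tilde p)^{(l)}|^2.$$
Here $\F\tilde p=\prod_i\Phi_i$, where $\Phi_i(\omega)=\E[e^{-4\ii\omega W_i}\mid b_i,V_i]$. We have $|\Phi_i^{(l)}|\le(4M_i)^l$ for $l\le2$. Since $\lambda\eta=4\omega$, we also have $\E|\Phi_i|^2=\varrho_{i,j}$.

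At most two factors are differentiated in each term of the product rule. Setting aside one more index, at which $M$ is attained, the last display is at most
$$Cm^8\sum_{I\subset[m],\,|I|=3}\Big(\sum_{l\in I}M_l^8\Big)\int_\Omega\prod_{i\notin I}|\Phi_i|^2.$$
The pairs $(b_i,V_i)$ are independent and $\E M_l^8\lesssim1$. Hence
\begin{equation}\label{B1}
\E e_j(p_b)\lesssim m^8\sum_{|I|=3}\int_\Omega\prod_{i\notin I}\varrho_{i,j}(\omega)\,d\omega.
\end{equation}

\textbf{II. A Fourier estimate.} For measurable $A\subset\R$ and $x\in\R$, let
$$H_{A,x}(v)=\int_Ae^{\ii xz}\varphi(z)\,\eta^{-1}\kappa\big((v-z)/\eta\big)\,dz.$$
Its modulus is at most the density of $V_i$, whose second moment is bounded. Its Fourier transform at $\zeta$ is $\F(\varphi\mathbf 1_A)(x+\zeta)\,\F\kappa(\eta\zeta)$. By Fact 2,
\begin{equation}\label{B2}
\|H_{A,x}\|_1\lesssim\Big(\int_{|\zeta-x|\le|\lambda|/2}|\F(\varphi\mathbf 1_A)(\zeta)|^2\,d\zeta\Big)^{2/5}.
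\end{equation}

\textbf{III. The sharp bound at one scale.} Let $\alpha=\lambda Z_i$ modulo $2\pi$. The Fourier coefficients in $\alpha$ of the joint density of $(\alpha,V_i)$ are the functions $H_{\R,l\lambda}$, $l\in\mathbb Z$. By \eqref{B2} and $\F\varphi(\zeta)=e^{-\zeta^2/2}$,
$$\sum_{l\ne0}\|H_{\R,l\lambda}\|_1\lesssim\sum_{l\ge1}e^{-l^2\lambda^2/10}\lesssim\frac1m.$$
So, up to total variation distance $C/m$, the phase $\alpha$ is uniform and independent of $V_i$. For each value of $V_i$, the variable $\E[e^{\ii\alpha}\mid b_i,V_i]$ takes at most $K$ values $z_l(V_i)$ in the unit disk. Lemma \ref{l:circle} gives
\begin{equation}\label{B3}
1-\varrho_{i,j}(\omega)\ge\E\min_l|e^{\ii\alpha}-z_l(V_i)|^2\ge1-\rho_K-C/m.
\end{equation}

\textbf{IV. Summation over scales.} Let $A$ range over the cells of $Q_i$, and put
$$E_{i,j}=\sum_A\int_{1/4\,\le\,2^{-j}\sqrt m|\zeta|\,\le\,3}|\F(\varphi\mathbf 1_A)(\zeta)|^2\,d\zeta.$$
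These bands have bounded overlap, so $\sum_jE_{i,j}\lesssim\sum_A\|\varphi\mathbf 1_A\|_2^2\lesssim1$. Using $|H_{A,\lambda}|\le H_{A,0}$, then \eqref{B2} and H\"older's inequality,
$$\varrho_{i,j}(\omega)=\sum_A\int\frac{|H_{A,\lambda}|^2}{H_{A,0}}\le\sum_A\|H_{A,\lambda}\|_1\lesssim K^{3/5}E_{i,j}^{2/5}.$$
As $\varrho_{i,j}\le1$, this gives $\varrho_{i,j}^3\lesssim K^{3/2}E_{i,j}$.

For each $I$ in \eqref{B1}, fix three indices $i_1,i_2,i_3\notin I$. Bound the product of their factors by the mean of the cubes, and bound the other $m-6$ factors by \eqref{B3}. Since $\rho_K\ge4/\pi^2$, we have $(\rho_K+C/m)^{m-6}\lesssim\rho_K^m$. Therefore
$$\prod_{i\notin I}\varrho_{i,j}(\omega)\lesssim K^{3/2}\rho_K^m\,(E_{i_1,j}+E_{i_2,j}+E_{i_3,j}).$$
Summing over $j$ and over the at most $m^3$ sets $I$ proves the lemma. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t:info}.} We have $\ell_0\lesssim1$. By Lemma \ref{l:low}, the index $j=0$ and the indices with $2^j\le\sqrt m/4$ contribute $O(K^2)$ to $\sum_j4^j\E\ell_j(p_b)$.

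(a) Apply Lemma \ref{l:entropy} to $p_b$, with $j_0$ the largest $j$ such that $2^j<8m$, and average over $b$. By Lemma \ref{l:low}, the remaining indices $j\le j_0$ contribute $O(m^{12/5}e^{-cm/K^2})$. This is $O(1)$ when $K^2(\log m)/m$ is small enough. The same hypothesis gives $m\ge6$ and $K^{3/2}\le m$, so Lemma \ref{l:high} bounds the second sum by $Cm^{12}\rho_K^m$.

(b) Apply Lemma \ref{l:entropy} to $p_b*\varphi_{\sigma^2}$, with no further noise and $j_0=\infty$. For $j\ge1$,
$$\ell_j(p_b*\varphi_{\sigma^2})\le\min\{\ell_j(p_b),\ \|\varphi_{\sigma^2}*\psi_j\|_1\},\qquad\|\varphi_{\sigma^2}*\psi_j\|_1\lesssim e^{-c\sigma^24^j}.$$
The last bound follows by rescaling and using $\|F\|_1\lesssim\|\F F\|_2+\|(\F F)'\|_2$. Since $\sigma^2m\ge1$, the indices $j\geq1$ with $2^j>\sqrt m/4$ contribute $O(me^{-c\sigma^2m})$. \hfill$\square$

\section{Proofs: Lower Bounds and Corollaries}\label{appC}

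\noindent\textbf{Proof of Theorem \ref{t:lower}.}

\textbf{I. Reduction.} Let $m=s-r$ and $t\in(0,1]$. Let $v$ be uniform on a set of $N\ge16$ unit $r$-sparse vectors in $\R^{d-m}$ with pairwise distance at least $\gamma$. Put
$$\Theta^*=\tfrac12\big(m^{-1/2},\dots,m^{-1/2},\ tv\big)\in\mathscr K_s.$$
Let $b^{(k)}$ be the records of the first $m$ entries of $X_k$, and let $X_k'$ consist of the other entries. We reveal $U$ and all $O_k=(b^{(k)},X_k',Y_k)$. These determine all the records, and they include the exact responses.

Condition on $H_k=(U,O_1,\dots,O_{k-1})$. This fixes the quantizers for sample $k$, and $(X_k,\epsilon_k)$ is independent of $(v,H_k)$. Since $\|v\|_2=1$, the variable $G=v^TX_k'$ is standard normal whatever the posterior law of $v$. Moreover,
$$2Y_k=m^{-1/2}\sum_{i\le m}X_{k,i}+2\epsilon_k+tG.$$
As $(b^{(k)},X_k')$ is conditionally independent of $v$,
$$I(v;O_k\mid H_k)=I(v;Y_k\mid b^{(k)},X_k',H_k)\le I(v,X_k';Y_k\mid b^{(k)},H_k)=I(G;Y_k\mid b^{(k)},H_k).$$
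Let $\bar\In$ be the supremum of $\In(2\sigma,t)$ over all quantizers. By the chain rule, the total information about $v$ is at most $n\bar\In$. An estimate with error less than $t\gamma/4$ identifies $v$. So Proposition \ref{p:info}(a) shows that
\begin{equation}\label{C1}
n\bar\In\le\tfrac14\log N\quad\Longrightarrow\quad\Rk\ge t\gamma/4.
\end{equation}

\textbf{II. Proof of \eqref{lower}.} Since $d-m\ge8r$, Proposition \ref{p:vg} gives a family with $\gamma=1/\sqrt2$ and $\log N\gtrsim r\log(d/r)$. If it has fewer than $16$ members, replace it by the normalized indicators of eight disjoint $r$-sets and their negatives. Take
$$t=\min\big\{1,\ c_1(\sigma+\tau)\sqrt{r\log(d/r)/n}\big\}$$
with $c_1$ small. We may assume $\sigma+\tau>0$.

If $\sigma\ge\tau$, then $\bar\In\le t^2/(8\sigma^2)$ verifies the condition in \eqref{C1}. Suppose $\sigma<\tau$, and recall that $m\ge s/2$.
\begin{itemize}
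\item In case (a), Theorem \ref{t:info}(a) gives $n\bar\In\lesssim nK^2t^2+ns^{12}\rho_K^{s-r}$. The second term is at most a small constant by hypothesis.
\item In case (b), Theorem \ref{t:info}(a) gives $\bar\In\lesssim t^2/\tau^2$.
\item In case (c), Theorem \ref{t:info}(b) gives $\bar\In\lesssim K^2t^2$.
\end{itemize}
In each case $n\bar\In\le\frac14\log N$ once the constants are small enough, and \eqref{lower} follows.

\textbf{III. Proof of \eqref{lowexp}.} Take $r=2$ and $t=1/(K\sqrt n)$. Theorem \ref{t:info}(a) gives $n\bar\In\lesssim1+s^{12}n/n_*$. Let $v$ range over $N=\lceil\exp(C(1+s^{12}n/n_*))\rceil$ equally spaced points of the unit circle in two fixed coordinates. Then $\gamma\ge4/N$, and \eqref{C1} gives $\Rk\ge t/N$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{c:thr}.} We use Theorem \ref{t:upper} with $\delta=1/4$.

For (a), use Theorem \ref{t:lower}(a) with $r=\lfloor\varepsilon s\rfloor$, and design A. The lower bound on $n$ makes the exponential term in \eqref{upper} at most $1/K$.

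For (b), use Theorem \ref{t:lower}(a) with $r=1$, the bound \eqref{lowexp}, and design B.

For (c), use Theorem \ref{t:lower}(b) with $r=1$, and the better of designs A and B. For large $n$ the exponential term in \eqref{upper} is at most $\sigma$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{c:bits}.} If $K\ge2\lceil\sqrt s\rceil$, design C has $\Gamma\le e^{4s/L^2}\le e^4$, and Theorem \ref{t:upper} gives the first claim.

For the converse we may assume that $s$ is large. Put $x=s/K^2$ and $\sigma^2=Cs^{-1}\log(e+x)\le1$. Theorem \ref{t:lower}(c), with $r=\lfloor s/2\rfloor$ and $n$ large, gives
$$A\gtrsim\frac1{K\sigma}\gtrsim\sqrt{\frac x{\log(e+x)}}.$$
Hence $x$ is bounded in terms of $A$. \hfill$\square$

\section{Comparisons with Related Work}\label{appD}

\subsection{Regression with Quantized Covariates}

The estimator of \cite{source} builds on the dithered covariance estimator of \cite{dmr}. Chen, Ng and Wang \cite{cnw} removed the sparsity assumption on the covariance matrix and treated multi-bit quantizers. These results cover much more general distributions than ours. For a fixed quantizer, their bounds decay no faster than $n^{-1/2}$, even when $\sigma=0$.

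Hill and Slawski \cite{hill} quantize the covariates, their squares and the responses. They observe that the loss of their estimator relative to least squares grows with the signal-to-noise ratio, and they prove a Cram\'er--Rao bound for their protocol with one covariate. Theorem \ref{t:lower} shows that such a loss occurs for every entrywise protocol with feedback. Corollary \ref{c:thr}(c) shows where it stops growing.

For covariates observed with independent additive noise, the error bounds of \cite{loh} also contain a term that persists at $\sigma=0$. Treating quantization as noise of size $1/K$ predicts the correct rate below the threshold and the wrong one above it. Chen and Zhang \cite{chenzhang} determine the total communication for feature-distributed regression. Their machines hold whole columns and share the response, so their model differs from ours.

\subsection{Feedback and Periodic Quantization}

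Halving the error in stages and re-centering the quantizer is the approach of \cite{baraniuk}. There the threshold for $Y_k$ is computed from the exact $X_k$, which is not available here. Periodic scalar quantizers, and their exponential accuracy with exact covariates, are due to Boufounos \cite{boufounos}.

Recovering a sum from residues of its terms, as in \eqref{factor}, goes back to K\"orner and Marton \cite{km}. It was used for Gaussian sources in \cite{kp} and for multiparty addition, with logarithmically many bits per party, in \cite{viola}.

The factor $2/\pi=\rho_2^{1/2}$ per party is known from a one-shot problem in which $N$ parties hold angles and guess the sign of the cosine of their sum using 1-bit messages. The best classical correlation with the answer is $(2/\pi)^{N-1}$ \cite{zukowski,trojek}. That result concerns a single prescribed frequency. Theorem \ref{t:info} shows that the same constant governs the total information on the real line, where the cells may exploit any number of frequencies at once.

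\end{document}
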